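\documentclass[paper=a4, pagesize, english, DIV=11]{scrartcl}

\usepackage[T1]{fontenc}
\usepackage{babel}
\addtokomafont{sectioning}{\rmfamily}
\usepackage{mathptmx,amsfonts,amssymb}
\usepackage{amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand\NN{\mathbb{N}}
\newcommand\ZZ{\mathbb{Z}}
\newcommand\OPT{\mathrm{OPT}}
\newcommand\FPT{\mathsf{FPT}}
\newcommand\Wone{\mathsf{W[1]}}

\title{A Depth Threshold for Efficient Approximation Schemes in Scheduling
with Tree Assignment Restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  In scheduling with tree-hierarchical assignment restrictions, pools of
  identical machines form a rooted tree, and each of $n$ jobs may run anywhere
  between its origin and the root. The makespan admits a PTAS. We ask how the
  cost of accuracy depends on the number $h$ of tiers of the tree. There is an
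  EPTAS if $h=o(\log\log n)$, but for every $\gamma>0$ there is none for
  $h\leq\gamma\log\log n$, unless $\FPT=\Wone$. For fixed $h\geq2$, a factor
  $2^{(1/\epsilon)^{h+1+o(1)}}$ in the running time suffices, while a factor
  $2^{(1/\epsilon)^{h-\delta}}$ with $\delta>0$ would decide 3-SAT with $N$
  clauses in time $2^{N^{1-\Omega(1)}}$. For jobs that arrive online, with a
  feasible makespan $C$ known in advance, we find the exact exponent without
  any hypothesis: for fixed $h$, staying within $(1+\epsilon)C$ takes changes
  on $2^{(1/\epsilon)^{h+o(1)}}$ machines per arrival in the worst case.
\end{abstract}

\section{Introduction}

In makespan minimization with \emph{assignment restrictions}, there are $n$ jobs
and $m$ machines, and job $j$ has a length $p_j\in\NN$ and a set $M_j$ of
machines that may process it. We look for an assignment whose largest machine
load, called its length, is as small as possible, and write $\OPT$ for the
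minimum. The restrictions are \emph{tree-hierarchical} if the machines are the
vertices of a rooted tree and every $M_j$ is a path that ends in the root.

A hierarchy with many machines may have very few levels, for instance local,
regional and central ones. We therefore allow each node $v$ of the tree to be a
\emph{pool} of $m_v\geq1$ machines. Each job has a node as its \emph{origin} and
may use any machine of this node or of an ancestor. This yields no new
instances, since a pool can be written as a path of machines with its jobs and
children attached at the lower end. It does yield a natural measure of depth:
the number of \emph{tiers} is the largest number $h$ of pools on a path from a
leaf to the root. The case $h=1$ is $P||C_{\max}$. Machines are listed
individually in the input, whose size is $|I|$.

Schwarz~\cite{Schwarz} gives a PTAS that passes tables with
$n^{O(\epsilon^{-1}\log\epsilon^{-1})}$ entries up the tree. This bound is the
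same for two tiers as for $m$ tiers. For one tier, however, there is an EPTAS,
i.e.\ a scheme with running time $f(\epsilon)|I|^{O(1)}$. What does each further
tier cost, and how many tiers can an EPTAS afford?

\paragraph{Related results}

Arbitrary restrictions admit a $2$-approximation, and no ratio below $3/2$
unless $\mathsf{P}=\mathsf{NP}$~\cite{LST}. For trees, the $4/3$-approximation
of Huo and Leung~\cite{HuoLeung} was followed by the schemes of
Schwarz~\cite{Schwarz} and of Epstein and Levin~\cite{EpsteinLevin}, and by a
PTAS for bounded rankwidth~\cite{JMS}. If the tree of pools is a path, there are
only $h$ machine types, and the scheme of Jansen and Maack~\cite{JansenMaack}
has $\log f(\epsilon)$ nearly linear in both $h$ and $1/\epsilon$. A branching
tree can have arbitrarily many types with two tiers.

After rounding, our problem is a tree-fold integer program in the sense of Chen
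and Marx~\cite{ChenMarx}, so the mere existence of an EPTAS for constant $h$ can
also be derived from algorithms for such programs. Our
Lemma~\ref{lem:blocks} adapts the Graver norm bound of Eisenbrand,
Hunkenschr\"oder and Klein~\cite{EHK}. Lower bounds for general programs of
bounded depth are due to Knop, Pilipczuk and Wrochna~\cite{KPW} and to
Hunkenschr\"oder et al.~\cite{HKKLL}, from whom we take the idea of nesting
chains of doubling equations. For one tier, Chen, Jansen and Zhang~\cite{CJZ}
exclude $f(\epsilon)=2^{O((1/\epsilon)^{1-\delta})}$ under the Exponential Time
Hypothesis. A refutation of that hypothesis has been announced~\cite{OpenAI},
and we do not assume it.

For jobs arriving online on identical machines, Sanders, Sivadasan and
Skutella~\cite{SSS} maintain a $(1+\epsilon)$-approximation with migration
exponential in $1/\epsilon$, which was recently shown to be
necessary~\cite{Migration}. Akaria and Epstein~\cite{AkariaEpstein} study
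migration on two hierarchical machines with known optimum.

\paragraph{Contribution of this note.}

Logarithms are binary. For $0<\epsilon\leq1/2$ let
$\kappa=c_0\,\epsilon^{-1}\log^2(1/\epsilon)$, where $c_0$ is a sufficiently
large absolute constant. Our first result locates the depth at which efficient
schemes cease to exist.

\begin{theorem}\label{thm:threshold}
  \begin{enumerate}
  \item[(a)] For every function $H(n)=o(\log\log n)$, the instances with at most
    $H(n)$ tiers admit an EPTAS.
  \item[(b)] For every $\gamma>0$, deciding $\OPT\leq C$ on instances with at
    most $\gamma\log\log n$ tiers is $\Wone$-hard with parameter $C$. Hence these
    instances admit no EPTAS unless $\FPT=\Wone$.
  \end{enumerate}
\end{theorem}

Part (b) also gives a conditional negative answer to the question
in~\cite{Schwarz} whether arbitrary trees admit an EPTAS. Below the threshold,
and in contrast to paths, the degree of $1/\epsilon$ in the exponent grows with
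the number of tiers.

\begin{theorem}\label{thm:time}
  \begin{enumerate}
  \item[(a)] With $h$ tiers, a $(1+\epsilon)$-approximation can be computed in
    time $2^{\kappa^{h+1}}|I|^{O(1)}$.
  \item[(b)] Fix $h\geq2$ and $0<\delta<1$. If the instances with $h$ tiers admit
    a scheme with running time
    $2^{O((1/\epsilon)^{h-\delta})}\,|I|^{O((1/\epsilon)^{1-\delta})}$, then 3-SAT
    with $N$ clauses can be decided in time $2^{O(N^{1-\delta/(2h)})}$.
  \end{enumerate}
\end{theorem}

The conclusion of (b) is much stronger than a running time of $2^{o(N)}$. Unless
3-SAT allows such a polynomial saving in the exponent, the best degree lies
between $h$ and $h+1$, and the exponent of $n$ in~\cite{Schwarz} is nearly
optimal for general trees. We do not close the gap between $h$ and $h+1$.

There is no gap for the cost of repairing a schedule. Suppose that the tree,
$\epsilon$ and a number $C$ are known, and that jobs arrive one at a time with
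the promise that together they have a schedule of length at most $C$. After each
arrival, a schedule of length at most $(1+\epsilon)C$ must be in place. An
arrival \emph{disturbs} the machines whose sets of jobs change. Let
$\rho_h(\epsilon)$ be the least bound on the number of disturbed machines per
arrival that a deterministic algorithm can guarantee with at most $h$ tiers,
regardless of its running time.

\begin{theorem}\label{thm:repair}
  For every fixed $h\geq1$, we have
  $\rho_h(\epsilon)=2^{(1/\epsilon)^{h+o(1)}}$ as $\epsilon\to0$.
\end{theorem}

All three lower bounds come from one construction, in which $h$ tiers multiply a
number of jobs by $2^{k^h}$ while the makespan is only $k^{1+o(1)}$. It is
essential that all tiers reuse the same job lengths, so that the makespan does
not depend on $h$.

\section{Rounding the instance}

In this section and the next, we give a procedure that receives a target $C$ and
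then the jobs one by one. It maintains a schedule of length at most
$(1+5\epsilon)C$, and fails only if the jobs have no schedule of length at most
$C$. We assume that $1/\epsilon\geq2$ is an integer and that $p_j\leq C$ for all
$j$.

A job is \emph{small} if $p_j\leq\epsilon C$. Each node collects the small jobs
originating there in a \emph{bundle}, which is kept on the first machine of its
pool. As soon as the length of the bundle exceeds $\epsilon C$, it is
\emph{sealed} and a new one is started. Sealed bundles, which have length at
most $2\epsilon C$, and jobs that are not small are called \emph{items}.

\begin{lemma}\label{lem:bundles}
  If the jobs have a schedule of length at most $C$, the items have one of
  length at most $(1+2\epsilon)C$.
\end{lemma}

\begin{proof}
  Remove the small jobs, and let $s_i$ be the load they had on machine $i$. Visit
  the pools bottom-up. Give each machine $i$ unassigned sealed bundles from its
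  subtree until their length reaches $s_i$ or none is left. This exceeds $s_i$
  by at most $2\epsilon C$. After a node has been visited, either no sealed
  bundle of its subtree is left, or each of its machines $i$ has received at
  least $s_i$. By induction, the sealed bundles that leave a subtree are in total
  no longer than the small jobs that left it originally. Hence none leaves the
  root.
\end{proof}

We round every item up to the next length $\epsilon C(1+\epsilon)^t$, where
$1\leq t\leq K=\lceil\log_{1+\epsilon}(1/\epsilon)\rceil$. A
\emph{configuration} is a vector in $\ZZ_{\geq0}^K$ that counts items of total
rounded length at most $(1+\epsilon)(1+2\epsilon)C$. Its entries sum to at most
$L=3/\epsilon$. A configuration and an unsealed bundle together have length at
most $(1+5\epsilon)C$.

A \emph{plan} $a$ gives each machine $i$ a configuration $a_i$, and we write
$a(X)=\sum_{i\in X}a_i$. Let $T_v$ be the set of machines in the subtree of $v$,
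and let $D_v\in\ZZ_{\geq0}^K$ count the items that originate in this subtree.
The plan \emph{fits} if
\[
  a(T_v)\leq D_v\quad\text{for all $v$, with equality at the root.}
\]
A plan comes from a schedule of the items if and only if it fits, since a
fitting plan can be filled bottom-up as in~\cite{Schwarz}. By
Lemma~\ref{lem:bundles}, a fitting plan exists whenever $\OPT\leq C$.

\section{The algorithm}

We show that a new item can be accommodated by changing few configurations, and
then search only among such changes. For vectors $x,y$ we write $x\sqsubseteq y$
if every entry of $x$ lies between $0$ and the corresponding entry of $y$. The
Steinitz lemma~\cite{GS} states that vectors in $\mathbb{R}^K$ of norm at most
$\Delta$ with sum zero can be ordered so that all partial sums have norm at most
$K\Delta$. We use it for the maximum norm.

\begin{lemma}\label{lem:steinitz}
  Let $\Delta\geq1$ be an integer. A finite family of vectors in
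  $\{-\Delta,\dots,\Delta\}^K$ with sum $s$ can be split into parts of at most
  $(3K\Delta)^K$ members such that the sum $x$ of each part satisfies
  $x\sqsubseteq s$.
\end{lemma}

\begin{proof}
  Append $\|s\|_1$ signed unit vectors with sum $-s$, and split the result into
  minimal nonempty families with sum zero. In a Steinitz order of such a family,
  the nonempty partial sums are distinct by minimality, so it has at most
  $(2K\Delta+1)^K$ members. Now delete the appended vectors.
\end{proof}

Let $R_\ell=(3KL)^{(K+1)^\ell-1}$, so that $R_0=1$ and
$R_\ell=R_{\ell-1}(3KLR_{\ell-1})^K$.

\begin{lemma}\label{lem:blocks}
  Let $d_i\in\{-L,\dots,L\}^K$ for every machine $i$. If the subtree of $v$ has
  at most $\ell$ tiers, $T_v$ can be split into blocks of at most $R_\ell$
  machines such that $d(X\cap T_u)\sqsubseteq d(T_u)$ for every block $X$ and
  every node $u$ of this subtree.
\end{lemma}

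\begin{proof}
  Take the blocks that induction provides for the children of $v$, and a
  singleton for each machine of $v$. Apply Lemma~\ref{lem:steinitz} with
  $\Delta=LR_{\ell-1}$ to the vectors $d(Y)$ of these old blocks $Y$, and merge
  the old blocks of each part. This gives the size bound and the claim for
  $u=v$. For $u\neq v$, the vectors $d(Y\cap T_u)$ sum to $d(T_u)$ and each of
  them is $\sqsubseteq d(T_u)$. Hence so is the sum of any of their subfamilies.
\end{proof}

\begin{lemma}\label{lem:insert}
  Let $a$ be a fitting plan, and let one item be added. If any plan fits
  afterwards, then one does that differs from $a$ on at most $R_h$ machines.
\end{lemma}

\begin{proof}
  Let $a^*$ fit afterwards, and apply Lemma~\ref{lem:blocks} to $d=a^*-a$ at the
  root. The sum of all $d_i$ is the unit vector $e$ of the new item, so one block
  $X$ has $d(X)=e$. Let $a'$ agree with $a^*$ on $X$ and with $a$ elsewhere. It
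  has the correct total. Every entry of $a'(T_u)$ lies between those of $a(T_u)$
  and $a^*(T_u)$, and both of these vectors are bounded by the new $D_u$.
\end{proof}

To find such a plan, we run the dynamic program of~\cite{Schwarz} on differences
to $a$, restricted to the window $W=\{-LR_h,\dots,LR_h\}^K$. A table holds
vectors of $W$, each with the least number of changed machines found to produce
it and a pointer to a witness. The nodes $v$ are treated bottom-up:
\begin{enumerate}
\item Start with the table containing only $0$. For each child in turn, form
  all sums of an entry of the current table and an entry of the child's table.
\item For each machine $i$ of $v$ in turn, form all sums of an entry of the
  current table and a vector $c-a_i$, where $c$ is a configuration. This counts
  as a change if $c\neq a_i$.
\item Delete all entries $x$ that violate $a(T_v)+x\leq D_v$ for the new $D_v$.
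\end{enumerate}
Sums outside $W$ are dropped at once. We succeed if the table of the root
contains $e$. All partial sums of the plan in Lemma~\ref{lem:insert} lie in $W$,
so we find a fitting plan with at most $R_h$ changes if any plan fits. This
takes $O(m|W|^2)$ operations on vectors, and $|W|\leq(3KL)^{K(K+1)^h}$.

\begin{proof}[Proof of Theorems~\ref{thm:time}(a) and~\ref{thm:threshold}(a)]
  Insert the items one by one, starting from the zero plan, and perform binary
  search over the integer $C$. Replacing $\epsilon$ by $1/\lceil5/\epsilon\rceil$
  gives Theorem~\ref{thm:time}(a). If $h\leq H(n)=o(\log\log n)$, then
  $\kappa^{h+1}\leq\log n$ once $n$ exceeds a bound depending on $\epsilon$.
  Hence $2^{\kappa^{h+1}}\leq f(\epsilon)\,n$ for some function $f$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:repair}]
  An arrival creates at most one item. We must turn the current schedule into
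  one for the new plan $a'$. Regard $a'_i$ as a set of places for items on
  machine $i$, and remove the items from all machines whose configuration has
  changed. Counting the new item, at most $LR_h+1$ items are without a place.
  As $a'$ fits, there is a perfect matching of items to places they may use. So
  we can place the missing items one at a time along shortest augmenting paths.

  Suppose that on such a path, item $j$ takes place $s$ from item $j'$, which
  moves to place $s'$. The pools of $s$ and $s'$ both lie on the path from the
  origin of $j'$ to the root. If the pool of $s'$ were that of $s$ or an
  ancestor of it, $j$ could take $s'$ directly, which is shorter. Hence the pools
  descend strictly, and the path involves at most $h$ machines. Including the
  machine with the unsealed bundle, we disturb at most
  $R_h+h(LR_h+1)+1$ machines. After the same rescaling of $\epsilon$, this is at
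  most $2^{\kappa^h}$.
\end{proof}

\section{Simulating switches by jobs}

In this section, we introduce an intermediate problem and express it by jobs of
small integer length. Fix $k\geq2$. The \emph{coordinates} are the \emph{ports}
$u_0,\dots,u_{2k}$ and the \emph{inner coordinates} $c_1,\dots,c_{4k-1}$, and
$e_P$ is the unit vector of coordinate $P$. The ports and the $c_s$ with even
$s$ have weight $w=2$, and the $c_s$ with odd $s$ have weight $w=1$. A
\emph{link} is a pair $(x,y)$ with $w(x)=2$ and $w(y)=1$ such that either $x,y$
are consecutive inner coordinates, or $x$ is a port and $y\in\{c_1,c_{4k-1}\}$.
A \emph{switch} is a vector $\pm(e_x-\lambda e_y)$, where $(x,y)$ is a link and
$\lambda\in\{1,2\}$.

A \emph{switch tree} $S$ is a rooted tree in which every node carries a multiset
of switches and declares each coordinate \emph{open} or \emph{closed}. Its size
$|S|$ is the number of nodes plus the number of switches. A \emph{setting} turns
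each switch on or off. Its \emph{value} at $v$ is the sum of the switches in the
subtree of $v$ that are on. The setting is \emph{admissible} if at every node
the value vanishes on the coordinates closed there, and its value at the root is
then an \emph{output} of $S$.

We need one auxiliary coordinate $g$ of weight $1$, and labels that identify
certain triples by their sums. The construction uses the convexity argument of
Behrend~\cite{Behrend}; related labels appear in the lower bound of Chen, Tao
and Verschae~\cite{CTV}.

\begin{lemma}\label{lem:labels}
  The coordinates, including $g$, have distinct labels
  $\phi(P)\in\{0,\dots,\Phi\}$, where $\Phi=k\,2^{O(\sqrt{\log k})}$, with the
  following property. If $(x,y)$ is a link and $z\in\{y,g\}$, then no other
  multiset of three coordinates has the same label sum as $\{x,y,z\}$.
\end{lemma}

\begin{proof}
  Let $r=\lceil\sqrt{\log k}\rceil$ and $d=\lceil(4k)^{1/r}\rceil$. List the grid
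  $\{0,\dots,d-1\}^r$ as $\pi_0,\pi_1,\dots$ so that consecutive points differ by
  one in a single entry. Give $g$, $c_1$ and $c_{4k-1}$ the classes $0$, $1$ and
  $2$ and the zero vector as position. Give $u_i$ class $3$ and position
  $\pi_i$, and every remaining $c_s$ class $4$ and position $\pi_s$. The label
  for class $t$ and position $\pi$ is the tuple $(4^t,\pi,\|\pi\|_2^2)$, read as a
  number with the mixed radices $4^5,3d,\dots,3d,3rd^2$. Adding three labels
  causes no carry, and the bound on $\Phi$ follows from $d\leq2(4k)^{1/r}$.

  Let $M'$ be a triple with the same label sum as $M=\{x,y,z\}$. By the first
  digit, both have equally many members in each class, so they agree on the
  classes $0,1,2$. The other $q$ members of $M$ lie in a single class, and their
  positions are among two consecutive grid points. In each entry, these
  positions thus take $q$ values that differ by at most one. Such values are the
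  unique multiset of $q$ integers with their sum that minimizes the sum of
  squares. The positions in $M'$ have the same sum and the same total squared
  norm, so they take the same multiset of values in every entry. Since at most
  one entry varies, they form the same multiset of positions. Hence $M'=M$.
\end{proof}

Let $B=21\Phi+7$ and $C=8B$. Note that $C\leq k^{1+o(1)}$ depends on $k$ only.

\begin{lemma}\label{lem:simulate}
  Let $S$ be a switch tree, and let $\tau$ be an integer vector that vanishes on
  the coordinates closed at the root. In polynomial time, we can either detect
  that $\tau$ is not an output, or construct an instance $I(S,\tau)$ on the same
  tree, with $m\leq n\leq10|S|$, such that $\OPT\leq C$ if and only if $\tau$ is
  an output.
\end{lemma}

\begin{proof}
  Extend each switch to $\pm(e_x-e_y-e_z)$, where $z=y$ if $\lambda=2$ and $z=g$
  if $\lambda=1$, and call $x,y,z$ its three \emph{slots}. Every switch now has
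  weighted sum zero. So we may declare $g$ open everywhere and extend $\tau$ by
  the entry $\tau_g$ for which $\sum_Pw(P)\tau_P=0$, without changing the
  question.

  \emph{The jobs.} A \emph{low token} of coordinate $P$ is a job of length
  $B+7\phi(P)$, and a \emph{high token} is longer by $w(P)$. A \emph{marker} with
  gap $G$, where $0\leq G<4B$, is a job of length $C-G>C/2$. For $q\leq3$, any $q$
  tokens have total length in $[qB,(q+1)B)$, and four tokens exceed every gap.
  A marker whose gap is the length of a token is a \emph{sink} for such tokens.
  The only set of tokens that fills its gap exactly is one token of this kind.

  For each switch we create, at its node, one low and one high token per slot,
  and a marker with gap $3B+7(\phi(x)+\phi(y)+\phi(z))+2$. Tokens that fill this
  gap exactly must be three in number. The weights of the high ones among them
  sum to at most $6$, and thus, by the residue modulo $7$, to exactly $2$. By
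  Lemma~\ref{lem:labels}, there are two possibilities: $x$ is high and $y,z$ are
  low, or $x$ is low and $y,z$ are high. In each case, we say that the other
  triple is \emph{released}. The vector counting the released high tokens is
  $e_y+e_z$ or $e_x$. We name the two possibilities on and off so that passing
  from off to on adds the switch to this vector.

  A node \emph{settles} $P$ if it is the root or $P$ is closed there. Assign each
  slot to the first node that settles its coordinate on the path from the node
  of its switch to the root. There, create a sink for the token that the slot
  releases when the switch is off. Then, at the root and for every $P$, convert
  $\tau_P$ low sinks of $P$ into high ones, or $-\tau_P$ high sinks into low ones
  if $\tau_P<0$. If there are too few, report that $\tau$ is not an output.
  Finally, every node gets one marker with gap $0$, and as many machines as it
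  has markers.

  \emph{From settings to schedules.} Take an admissible setting with output
  $\tau$. For a node $v$ that settles $P$, let $\theta(v,P)$ be the number of
  high tokens released by the slots of $P$ assigned to $v$, minus this number
  when all switches are off. The slots of $P$ in the subtree of $v$ are exactly
  those assigned within this subtree. So the sum of $\theta(u,P)$ over the nodes
  $u$ of the subtree that settle $P$ is entry $P$ of the value at $v$. By
  induction, $\theta(v,P)$ is $0$ below the root and $\tau_P$ at the root. Hence
  the conversion is possible, and the released tokens match the sinks at the
  nodes to which their slots are assigned. This gives every machine load exactly
  $C$.

  \emph{From schedules to settings.} By the previous paragraph, applied to
  $\tau=0$ with all switches off, the jobs have total length $mC$ before the
  conversion. The conversion changes this by $-\sum_Pw(P)\tau_P=0$. So in a
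  schedule of length at most $C$, every machine has load exactly $C$ and holds
  exactly one marker. The machines of $T_v$ can hold only markers from the
  subtree of $v$, of which there are $|T_v|$. Hence every marker runs in the pool
  of its origin, and the tokens that accompany the markers of the switches
  define a setting.

  Let $v$ settle $P$, and let its subtree contain $t$ slots of $P$. The machines
  of $T_v$ hold $t$ tokens of $P$ with markers of switches and $t$ with sinks.
  These must be all $2t$ tokens of $P$ that originate in the subtree, so exactly
  $t$ of them are high. Thus the number of high sinks of $P$ in the subtree equals
  the number of high tokens of $P$ released there. By the choice of the sinks,
  entry $P$ of the value at $v$ is $0$, or $\tau_P$ if $v$ is the root. The
  setting is therefore admissible with output $\tau$.
\end{proof}

\section{The lower bounds}

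A \emph{gadget} for a vector $x\neq0$ is a switch tree with exactly two
admissible settings: all switches off, and all switches on, the latter with
output $x$. We regard a single switch as a gadget with zero tiers.

\begin{lemma}\label{lem:chain}
  Let $x_0,\dots,x_r$ be distinct coordinates. For $1\leq s\leq r$, let $G_s$ be
  a gadget with $\ell-1$ tiers for $\beta_se_{x_s}-\alpha_se_{x_{s-1}}$, where
  $\alpha_s,\beta_s>0$. Let $\mu_1,\dots,\mu_r$ be positive integers, one of them
  equal to $1$, with $\mu_s\beta_s=\mu_{s+1}\alpha_{s+1}$ for $s<r$. Give a new
  root, at which only $x_0$ and $x_r$ are open, $\mu_s$ copies of each $G_s$ as
  children, or as its own switches if $\ell=1$. The result is a gadget with
  $\ell$ tiers for $\mu_r\beta_re_{x_r}-\mu_1\alpha_1e_{x_0}$.
\end{lemma}

\begin{proof}
  Let $\nu_s$ copies of $G_s$ be on. For $0<s<r$, the value at the root vanishes
  on $x_s$ if and only if $\nu_s/\mu_s=\nu_{s+1}/\mu_{s+1}$. Since some $\mu_s$
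  is $1$, the common ratio is $0$ or $1$.
\end{proof}

\begin{lemma}\label{lem:power}
  Let $P\neq Q$ be ports, and let $\ell\geq1$ and $0\leq a,b\leq E\leq k^\ell$ be
  integers. There is a gadget with $\ell$ tiers for $2^ae_Q-2^be_P$ of size at
  most $(5k)^\ell4^E$, and it can be built in time polynomial in this bound.
\end{lemma}

\begin{proof}
  For $\ell=1$, apply Lemma~\ref{lem:chain} to $P,c_1,\dots,c_{4k-1},Q$. The
  coefficients at coordinates of weight $2$ are $1$. At each of the $2k$
  coordinates $c_s$ of weight $1$, we may choose $(\beta_s,\alpha_{s+1})$ as
  $(1,2)$, $(1,1)$ or $(2,1)$, which halves, keeps or doubles the multiplicity.
  Start with $\mu_1=2^b$, halve at the first $b$ of these coordinates, double at
  the last $a$, and keep the multiplicity in between. The size is at most
  $1+4k2^E$.

  For $\ell\geq2$, let $x_0=P,x_1,\dots,x_{2k}=Q$ be the ports in some order.
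  Write $a=a_1+\dots+a_k$ and $b=b_1+\dots+b_k$ with integer terms between $0$
  and $\lceil E/k\rceil\leq k^{\ell-1}$. For $1\leq s\leq k$, set
  \[
    (\alpha_s,\beta_s,\mu_s)=(2^{b_s},\,1,\,2^{b_{s+1}+\dots+b_k}),\qquad
    (\alpha_{k+s},\beta_{k+s},\mu_{k+s})=(1,\,2^{a_s},\,2^{a_1+\dots+a_{s-1}}).
  \]
  The gadgets $G_s$ exist by induction, and Lemma~\ref{lem:chain} applies with
  $\mu_k=1$. Since $4^{\lceil E/k\rceil}\leq2^{E+1}$, the size is at most
  $1+2k\,2^E(5k)^{\ell-1}2^{E+1}\leq(5k)^\ell4^E$.
\end{proof}

All our job lengths are integers. So if $\epsilon<1/C$, a schedule of length at
most $(1+\epsilon)C$ has length at most $C$, and a $(1+\epsilon)$-approximation
decides whether $\OPT\leq C$. We will also use that for $1\leq t\leq2^c$, the
number $2^c$ is a sum of exactly $t$ powers of two, as repeated splitting shows.

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(b)]
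  We reduce from the $\Wone$-hard problem Multicoloured Clique~\cite{FHRV}: a
  graph on the vertices $1,\dots,N$ is properly coloured with $t$ colours, and we
  ask for a clique of size $t$. We assume $N\geq t\geq3$ and, adding isolated
  vertices, that $N$ is large in terms of $\gamma$. Let
  $k=\max\{t^2,\lceil2^{2/\gamma}\rceil\}$. There are enough ports to reserve one
  for each colour $i$, each unordered pair $\{i,j\}$ and each ordered pair $(i,j)$
  of distinct colours, and two more called $Z$ and $Z'$.

  We first use a standard encoding as a subset sum problem for vectors
  (cf.~\cite{GKO}). A vertex $v$ of colour $i$ has the entry $1$ at $i$ and the
  entry $v$ at every $(i,j)$. An edge between vertices $u$ and $v$ of colours $i$
  and $j$ has the entries $1$ at $\{i,j\}$, $N-u$ at $(i,j)$ and $N-v$ at $(j,i)$.
  The target $\tau_0$ is $N$ at the ordered pairs and $1$ at the colours and
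  unordered pairs. All other entries are zero. A set of these vectors sums to
  $\tau_0$ if and only if it consists of the $q=t+\binom t2$ vertices and edges
  of a clique of size $t$.

  Let $E=\lceil2\log N\rceil$ and $\ell=\lceil\log_kE\rceil$. Expand each of our
  vectors $x$ in binary as $\sum_s2^{a_s}e_{Q_s}$. There are at least one and at
  most $\|x\|_1\leq N^2\leq2^E$ terms, so we can choose $b_s\geq0$ with
  $\sum_s2^{b_s}=2^E$. Take a node at which only $Z$ is closed. Its children are
  gadgets with $\ell$ tiers, one for $2^Ee_Z-e_{Z'}$ and one for each
  $2^{a_s}e_{Q_s}-2^{b_s}e_Z$. The entry at $Z$ vanishes exactly if all children
  are off or all are on, so this is a gadget for $x-e_{Z'}$. Attach these gadgets
  to a root at which all coordinates are open. Then $\tau_0-qe_{Z'}$ is an output
  if and only if the clique exists.

  As $k\geq5$, we have $(5k)^\ell\leq(kE)^2$. Hence Lemma~\ref{lem:simulate}
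  either answers the question or yields an equivalent instance of size polynomial
  in $N$ and $k$, and $C$ depends only on $t$ and $\gamma$. Adding $N$ machines
  and $N$ jobs of length $C$ at the root ensures $n\geq N$ and does not affect the
  answer. The number of tiers is
  \[
    \ell+2\leq\tfrac\gamma2\log E+3\leq\gamma\log\log N\leq\gamma\log\log n.
  \]
  An EPTAS, run with $\epsilon=1/(C+1)$, would thus put Multicoloured Clique in
  $\FPT$.
\end{proof}

This reduction spends a tier on assembling vectors. For fixed $h$ we avoid that
loss by using equations in which every unknown occurs only twice.

\begin{proof}[Proof of Theorem~\ref{thm:time}(b)]
  We turn the formula into an exact cover problem of total size $O(N)$ in the
  usual way. The elements are the variables, the clauses and the occurrences of
  literals. For each variable and truth value, one set consists of the variable
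  and its occurrences that this value makes false. For each occurrence $o$ in a
  clause $c$, there are the sets $\{o\}$ and $\{c,o\}$. An exact cover exists if
  and only if the formula is satisfiable.

  For each set $F$, let $\lambda_F$ be the least power of two that is at least
  $|F|$, and write it as a sum of powers of two $\lambda_{F,f}$, one for each
  $f\in F$. Consider the following equations in $0/1$ unknowns:
  \begin{align*}
    \text{left:}\quad&\sum_{f\in F}\lambda_{F,f}\,x_{F,f}+\lambda_Fy_F=\lambda_F
      \quad\text{for each set $F$};\\
    \text{right:}\quad&\sum_{F\ni f}x_{F,f}=1\quad\text{for each element $f$},
      \qquad\sum_Fy_F=q.
  \end{align*}
  The left equation of $F$ says that $x_{F,f}=1-y_F$ for all $f\in F$. So the
  solutions are the exact covers that leave $q$ sets unused, and we try every $q$
  from $0$ to the number of sets. Each unknown occurs in one left and one right
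  equation.

  Next we pack each side into $k$ equations. The \emph{width} $\omega$ of an
  equation is the sum of its coefficients; both its sides always lie in
  $[0,2^\omega)$. Let $N'=O(N)$ be the total width of all equations, and let
  $E'=\lceil N'/k\rceil$. Order the left equations. If those preceding an
  equation have total width $iE'+s$ with $0\leq s<E'$, multiply it by $2^s$ and
  assign it to port $u_i$; note that $i<k$. Equations assigned to the same port
  occupy disjoint ranges of bits, so together they are equivalent to their sum.
  Treat the right equations likewise with the ports $u_k,\dots,u_{2k-1}$, and
  negate the sums for the left ports.

  The column of each unknown is now $2^ae_Q-2^be_P$ for ports $P\neq Q$ and
  $a,b\leq E=E'+\lceil\log N'\rceil$. Choose $k\geq2$ minimal with
  $E\leq k^{h-1}$, so that $k=O(N^{1/h})$. Attach a gadget with $h-1$ tiers for
  each column to a root at which all coordinates are open. The equations are
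  solvable if and only if their right-hand side is an output.

  By Lemmas~\ref{lem:power} and~\ref{lem:simulate}, it remains to decide
  $\OPT\leq C$ for an instance with $h$ tiers that is built in time
  $2^{O(k^{h-1})}$. With $1/\epsilon=C+1\leq k^{1+o(1)}$, the assumed scheme does
  this in time $2^{k^{h-\delta+o(1)}}$. Summed over all $q$, this is
  $2^{O(N^{1-\delta/(2h)})}$.
\end{proof}

Finally, we let the multiplicities rise and then fall, so that a tiny change at
the root affects a huge number of switches.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:repair}]
  For small $\epsilon$, we can choose $k\geq(1/\epsilon)^{1-o(1)}$ such that
  $C<1/\epsilon$. Let $P\neq Q$ be ports. We build a gadget $S$ with $h$ tiers for
  $e_Q-e_P$ from the sequences of coordinates in the proof of
  Lemma~\ref{lem:power}. For $h=1$, start with $\mu_1=1$, double $k$ times and
  halve $k$ times. For $h\geq2$, let $M=2^{k^{h-1}}$ and, for $1\leq s\leq k$,
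  \[
    (\alpha_s,\beta_s,\mu_s)=(1,\,M,\,M^{s-1}),\qquad
    (\alpha_{k+s},\beta_{k+s},\mu_{k+s})=(M,\,1,\,M^{k-s}).
  \]
  Lemma~\ref{lem:power} supplies the gadgets with $h-1$ tiers, and
  Lemma~\ref{lem:chain} applies. In both cases, $S$ has at least
  $A=2^{(k-1)k^{h-1}}$ switches.

  Since $w(P)=w(Q)$, the instance $I(S,e_Q-e_P)$ arises from $I(S,0)$ by
  converting just two sinks. The two instances have the same machines, and both
  have a schedule of length $C$. Present their common jobs to the algorithm, and
  continue with the last two jobs of either instance. Both resulting schedules
  have length at most $C$. By the proof of Lemma~\ref{lem:simulate}, all switches
  are off in one of them and on in the other. So a machine that holds the marker
  of a switch in the first schedule has a different set of jobs in the second,
  and the schedules differ on at least $A$ machines. Each is reached from a
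  common schedule by two arrivals. One of these four arrivals therefore disturbs
  at least $A/4\geq2^{(1/\epsilon)^{h-o(1)}}$ machines.
\end{proof}

\section{Conclusion}

The number of tiers governs the cost of accuracy under tree-hierarchical
restrictions. Each tier adds one to the degree of $1/\epsilon$ in the exponent
of the repair cost, and unless $\FPT=\Wone$, efficient approximation schemes end
at a depth of order $\log\log n$.

For the running time, the gap between the degrees $h$ and $h+1$ remains open.
The extra factor arises because we enumerate a $K$-dimensional window whose side
is the repair distance. A similar loss for integer programs with bounded
variables has recently been overcome~\cite{CMZ}, which suggests that $h$ is the
right answer. It would also be interesting to know whether the upper bound of
Theorem~\ref{thm:repair} holds when no feasible makespan is given in advance.

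\end{document}
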